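# The width and the shape of support vector kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

It is often held that the width of a radial kernel matters more than its shape, and that the Gaussian is a safe default. We examine both beliefs for arbitrary data, with constants that do not depend on the dimension. First, a trace inequality shows that wider components can be added to a kernel almost for free. With $r$ the squared distance, the kernel $e^{-r}+\eta(1-e^{-r})/r$ penalizes no function more than the Gaussian $e^{-r}$ does, and has at most $1+\eta$ times its capacity on every data set. Second, we characterize the shapes for which a choice of width suffices to emulate all other radial kernels at polynomial cost. The criterion involves the smallest eigenvalues of Hankel matrices of kernel values. The Laplace, Matérn and inverse multiquadric kernels satisfy it, as does the kernel above, but the Gaussian does not. Third, the gap can be exponential. We give a regression problem in $\mathbb R^d$ that the Laplace kernel learns from $O(d^2)$ examples, while Gaussian and polynomial expansions on $(3/2)^d$ examples fail for every width, degree and choice of coefficients.

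*Keywords:* Support vector machines; Regularization networks; Kernel selection; Completely monotonic functions; Effective dimension; Hankel matrices; Curse of dimensionality

## Nomenclature

- $d,\ \ell$ = input dimension, sample size
- $\varphi,\ \sigma$ = shape and width of a kernel
- $\mu,\ \nu$ = Schoenberg measures
- $K,\ G_t$ = Gram matrices of $k$ and of $e^{-t\|x-y\|^2}$
- $\|f\|_k$ = regularization norm belonging to $k$
- $\lambda$ = regularization constant
- $\preceq$ = order of positive semidefinite matrices

## 1. Introduction

Smola et al. (1998) identified support vector (SV) kernels with Green's functions of regularization operators, with the aim of finding a rule for choosing the kernel. Reading the Fourier transform of a kernel as a filter, they offered two pieces of advice that have become common practice. In the absence of prior knowledge one should consider a Gaussian, and the width may count for more than the functional form.

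In high dimension the filter picture cannot test this advice. Already for two Gaussians with $s<t$, the best constant in $G_s\preceq C\,G_t$ on $\mathbb R^d$ is $C=(t/s)^{d/2}$ (cf. Steinwart et al., 2006).

Later work falls mainly into two groups. One studies function spaces and widths in fixed dimension (Belkin, 2018; Geifman et al., 2020; Wenzel and Santin, 2026), where the objections to the Gaussian concern its excessive smoothness (Stein, 1999; Karvonen and Oates, 2026). The other lets the dimension grow for data on or near a sphere. There rotation invariant kernels share much the same abilities and limitations (El Karoui, 2010; Kothari and Livni, 2020; Ghorbani et al., 2021; Donhauser et al., 2021). To our knowledge, neither group provides a criterion for when the width can replace the shape, or an exponential gap between the Laplace kernel and the best tuned Gaussian.

We compare kernels through the Gaussians of which they are mixtures. The capacity of a kernel turns out to depend essentially on the tail of the mixing measure alone, whereas its expressive power depends on the fine structure of that measure. Hence one can improve the second while barely changing the first.

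Section 2 reviews radial kernels and regularization networks. Section 3 proves the trace inequality and its consequences for capacity. Section 4 characterizes the shapes for which tuning the width is enough. Section 5 gives the exponential lower bound, and Section 6 concludes with a discussion. Two appendices contain the estimates for polynomials.

## 2. Radial kernels and regularization networks

By a theorem of Schoenberg (1938), a continuous kernel $k(x,y)=\varphi(\|x-y\|^2)$ is positive semidefinite on every $\mathbb R^d$ if and only if

$$\varphi(r)=\int_{[0,\infty)}e^{-tr}\,d\mu(t)\tag{1}$$

for a finite measure $\mu\ge0$. By a *radial kernel* we always mean a nonzero kernel of this form. We call $\varphi$ its *shape* and $\mu$ its *Schoenberg measure*. The same shape at *width* $\sigma$ is the kernel $\varphi(\|x-y\|^2/\sigma^2)$. Small $t$ corresponds to wide Gaussians.

The regularization term $\|\hat Pf\|$ belonging to $k$ is the norm $\|f\|_k$ of its reproducing kernel Hilbert space. It satisfies (Aronszajn, 1950)

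$$\|f_1+f_2\|^2_{k_1+k_2}\le\|f_1\|_{k_1}^2+\|f_2\|^2_{k_2},\qquad \|f\|^2_{ak}=\|f\|_k^2/a.\tag{2}$$

An SV machine minimizes

$$\sum_{i=1}^{\ell}c(f(x_i),y_i)+\lambda\|f\|_k^2,\tag{3}$$

possibly with an unpenalized offset $b$ added to $f$. For squared cost and no offset we speak of the *network* with kernel $k$. Put $Q=(K+\lambda)^{-1}$. The fitted values of the network are $KQy$. If the $i$th example is left out, the residual at $x_i$ is

$$(Qy)_i/Q_{ii},\qquad\text{where}\quad 1/Q_{ii}\le\varphi(0)+\lambda.\tag{4}$$

We measure capacity by the effective dimension $\operatorname{df}(K)=\operatorname{tr}KQ=\ell-\lambda\operatorname{tr}Q$. Two standard criteria weigh capacity against fit:

$$\mathcal B(K)=\lambda\,\mathbf f^{\top}Q\,\mathbf f+v\operatorname{df}(K),\qquad \mathcal L(K)=y^{\top}Qy+\log\det(1+K/\lambda).$$

The first bounds the error $\mathbb E\|KQy-\mathbf f\|^2$ when $y$ is a fixed vector $\mathbf f$ plus white noise of variance $v$. The second is twice the negative logarithm of the Bayesian evidence, up to a term that does not depend on the kernel.

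We address the following two problems.

1. Given a kernel, find what can be added to it without raising its capacity appreciably on any data set.
2. Given a shape, decide whether a choice of width lets it do the work of every other radial kernel.

## 3. Wider components are almost free

The following inequality is the key to the first problem. For two Gaussians it replaces the constant $(t/s)^{d/2}$ by $1$, once a trace is taken.

**Proposition 1 (a trace inequality).** *Let $K$ be the Gram matrix of the kernel (1) on any points in any $\mathbb R^d$. For all $s\ge0$ and $\lambda>0$,*

$$\mu([s,\infty))\;\operatorname{tr}\big[G_s(K+\lambda)^{-1}\big]\le\operatorname{df}(K).\tag{5}$$

**Proof.** Matrix inversion is operator convex, so a random Hermitian matrix $A\succeq\lambda$ satisfies

$$(\mathbb EA)^{-1}\preceq\mathbb E(A^{-1}).\tag{6}$$

In particular $\operatorname{df}$ is concave. It is also increasing for $\preceq$.

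Let $N_u(A)$ be the entrywise product of $A$ with $G_u$. If $\omega$ is a standard Gaussian vector and $U$ is the diagonal unitary matrix with entries $\exp(\mathrm i\sqrt{2u}\,\langle\omega,x_j\rangle)$, then $N_u(A)=\mathbb E\,UAU^*$. Hence (6) gives

$$N_u(A)^{-1}\preceq N_u(A^{-1}).\tag{7}$$

The map $N_u$ preserves the trace and the identity matrix, sends $G_s$ to $G_{s+u}$, and satisfies $\operatorname{tr}[A\,N_u(B)]=\operatorname{tr}[N_u(A)B]$. Taking traces in (7) with $A=G_s+\lambda$ shows that $\operatorname{df}(G_s)$ is nondecreasing in $s$.

For $t\ge s$ put $u=(t-s)/2$ and $A=G_{s+u}+\lambda$. Then $N_u(A)=G_t+\lambda$, and (7) yields

$$\operatorname{tr}\big[G_s(G_t+\lambda)^{-1}\big]\le\operatorname{tr}\big[G_sN_u(A^{-1})\big]=\operatorname{tr}\big[G_{s+u}A^{-1}\big]=\operatorname{df}(G_{s+u})\le\operatorname{df}(G_t).\tag{8}$$

Finally suppose $w=\mu([s,\infty))>0$, and let $T$ have the law $\mu$ conditioned on $[s,\infty)$. Then $K\succeq\mathbb E[wG_T]$. Apply (6), then (8) with $\lambda/w$ in place of $\lambda$, and then concavity:

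$$w\operatorname{tr}[G_sQ]\le\mathbb E\operatorname{tr}\big[wG_s(wG_T+\lambda)^{-1}\big]\le\mathbb E\operatorname{df}(wG_T)\le\operatorname{df}(K).\qquad\blacksquare$$

Eq. (7) is a case of the inequality of Choi (1974). The monotonicity of $\operatorname{df}(G_s)$ also follows from Bapat and Sunder (1985). The idea of applying such an inequality at the midpoint is borrowed from the entropy gain bound of Buscemi et al. (2016). For $s=0$ and $\lambda\to0$, Eq. (8) becomes the Gaussian case of the Schur product inequality of Vybíral (2020).

**Theorem 2 (free enlargement).** *Let $k$ and $k'$ have Schoenberg measures $\mu$ and $\mu+\nu$, where*

$$\eta=\int\frac{d\nu(s)}{\mu([s,\infty))}<\infty.$$

*The following hold for all data, in every dimension and for every $\lambda>0$.*

*(a) $\|f\|_{k'}\le\|f\|_k$ for all $f$. Thus, for any cost function, the minimum of (3) is no larger for $k'$ than for $k$.*

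*(b) Each of $\operatorname{df}(K')$, $\mathcal B(K')$ and $\mathcal L(K')$ is at most $1+\eta$ times its value for $K$, whatever $\mathbf f$, $v$ and $y$ are.*

*(c) Let the target be a centered random field with covariance $k$, observed with independent white noise of variance $\lambda$, so that the $k$ network is the best linear predictor. On the training points, the mean squared error of the $k'$ network is at most $1+\eta$ times that of the $k$ network. For i.i.d. inputs from any distribution, independent of the target and the noise, the same holds at a new input with the factor $1+\eta(1+\varphi(0)/\lambda)^2$. Here $\varphi$ is the shape of $k$.*

**Proof.** Part (a) follows from (2).

Put $M=K'-K=\int G_s\,d\nu(s)$. Integrating (5) gives

$$\operatorname{tr}MQ\le\eta\operatorname{df}(K).\tag{9}$$

A concave function lies below its tangents, and $\lambda Q^2\preceq Q$. Therefore

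$$\operatorname{df}(K+M)\le\operatorname{df}(K)+\lambda\operatorname{tr}MQ^2\le\operatorname{df}(K)+\operatorname{tr}MQ.\tag{10}$$

In the same way, adding $M$ increases $\log\det(1+K/\lambda)$ by at most $\operatorname{tr}MQ$. Since $\operatorname{df}(K)\le\log\det(1+K/\lambda)$ and $(K'+\lambda)^{-1}\preceq Q$, part (b) follows.

For (c), note that the mean squared error of a fixed linear predictor can only increase when the covariance $k$ is replaced by $k'$. On the training points, the total error of the $k'$ network is thus at most its error under $k'$, which is $\lambda\operatorname{df}(K')$. The total error of the $k$ network is $\lambda\operatorname{df}(K)$, so (b) applies.

For a new input, form all matrices on $\ell+1$ points. Let $e_i$ and $e_i'$ be the mean squared errors of the two networks in predicting the target at $x_i$ from the other examples. By (4), $e_i+\lambda=1/Q_{ii}$, and under the covariance $k'$ the $k$ network has error $e_i+(QMQ)_{ii}/Q_{ii}^2$. Under that covariance the $k'$ network is optimal. Hence

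$$e_i'\le e_i+(\varphi(0)+\lambda)^2(QMQ)_{ii}.$$

Now $\operatorname{tr}QMQ\le\eta\operatorname{df}(K)/\lambda$ by (9), and

$$\operatorname{df}(K)=\sum_i\frac{e_i}{e_i+\lambda}\le\frac1\lambda\sum_ie_i.$$

Sum over $i$ and use the exchangeability of the inputs. ∎

**Example 3 (the enlarged Gaussian).** Take $\mu=\delta_1$ and let $\nu$ be $\eta$ times Lebesgue measure on $[0,1]$. Then $k'$ has the shape

$$\varphi_\eta(r)=e^{-r}+\eta\,\frac{1-e^{-r}}{r}.\tag{11}$$

At any common width, Theorem 2 compares this kernel with the Gaussian. By (c), little is lost even when the Gaussian matches the spectrum of the target exactly.

The construction applies to every nonconstant radial kernel. Choose $s_0>0$ with $w=\mu([s_0,\infty))>0$, and let $\nu$ be uniform on $[0,s_0]$ with mass $\eta w$.

**Corollary 4 (capacity is governed by the tail).** *Let $\mu$ be a probability measure, and suppose $\nu([s,\infty))\le A\,\mu([s,\infty))$ for all $s\ge0$. On any $\ell$ points in any dimension, the corresponding Gram matrices satisfy*

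$$\operatorname{df}(K_\nu)\le\big(1+A+A\log(1+\ell/\lambda)\big)\operatorname{df}(K_\mu).$$

**Proof.** Write $\Delta=\operatorname{df}(K_\mu)$, $Q=(K_\mu+\lambda)^{-1}$ and $S(s)=\nu([s,\infty))/A$. By (5), $\operatorname{tr}G_sQ\le\min(\Delta/S(s),\ell/\lambda)$. Also $\nu\{S\le u\}\le A\min(u,1)$ for all $u\ge0$. Therefore

$$\operatorname{tr}K_\nu Q\le A\int_0^1\min\Big(\frac\Delta u,\frac\ell\lambda\Big)du\le A\Delta\Big(1+\log^+\frac{\ell}{\lambda\Delta}\Big).$$

Since $\operatorname{tr}K_\mu=\ell$, we have $\Delta\ge\ell/(\ell+\lambda)$. Now use $\operatorname{df}(K_\nu)\le\operatorname{df}(K_\mu+K_\nu)$ and (10). ∎

## 4. Shapes for which the width is enough

We turn to the second problem. Let $\mathcal K_R$ be the class of radial kernels whose Schoenberg measure is a probability measure on $[1,R]$. Only the ratio $R$ of the endpoints matters, since the width will be adjustable.

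Every radial kernel with $\mu(\{0\})=0$ is close to a rescaled member of some $\mathcal K_R$. Indeed, discarding mass $\epsilon^2$ from $\mu$ changes the functions in the unit ball by at most $\epsilon$, uniformly.

For a given shape $\varphi$, write $\|\cdot\|_\sigma$ for its norm at width $\sigma$.

**Definition 5 (complete shapes).** *A shape $\varphi$ is complete if there is a constant $C$ such that for every $R\ge2$ some width $\sigma$ has the following property. For every $d$, every $k\in\mathcal K_R$ and every $f$ with $\|f\|_k\le1$, there is a $g$ with*

$$\|g\|_\sigma\le R^C,\qquad\sup_{\mathbb R^d}|f-g|\le1/R.$$

For a complete shape, the choice among radial kernels is worth at most a polynomial in the sample size. To see this, take a 1-Lipschitz cost and any distribution, and minimize the empirical risk over $\|g\|_\sigma\le BR^C$. By the Rademacher bound (Bartlett and Mendelson, 2002), the expected risk exceeds that of any $f$ with $\|f\|_k\le B$, for any $k\in\mathcal K_R$, by at most

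$$B/R+2BR^C\sqrt{\varphi(0)/\ell}.$$

Completeness can be read off from the Hankel matrices

$$H_m(r)=\big[\varphi((i+j)r)\big]_{i,j=0}^m.$$

**Theorem 6 (characterization of complete shapes).** *For a shape $\varphi$ the following are equivalent.*

*(i) $\varphi$ is complete.*

*(ii) There is a constant $C$ such that for all $R\ge2$, $d\ge1$, $k\in\mathcal K_R$, $f$ with $\|f\|_k\le1$, and finite $X\subset\mathbb R^d$, one can find $\sigma$, $b$ and $g$ with $\|g\|_\sigma\le(Rd)^C$ and $|f-g-b|\le1/R$ on $X$.*

*(iii) There is a constant $C$ such that for every $m\ge1$ some $r>0$ satisfies*

$$\lambda_{\min}\big(H_m(2^jr)\big)\ge e^{-Cm}\qquad(j=0,\dots,m).$$

Condition (ii) lets the width depend on the data and on the target, and lets the cost grow with the dimension. So there is no intermediate case. Either a width chosen in advance works at a cost free of the dimension, or even the best width incurs a superpolynomial cost.

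The proof reduces everything to functions of one variable. For real weights $\alpha_i$ on finitely many points $x_i$, put

$$h_\alpha(z)=\sum_{i,j}\alpha_i\alpha_j\,e^{-z\|x_i-x_j\|^2},\qquad E_k(\alpha)=\alpha^\top K\alpha=\int h_\alpha\,d\mu.$$

If $\|\alpha\|_1\le1$, then in any dimension $h_\alpha$ is analytic, bounded by $1$ for $\operatorname{Re}z\ge0$, and nonnegative on $[0,\infty)$. On the other hand, for a polynomial $P(x)=\sum_{i\le m}p_ix^i$,

$$p^\top H_m(r)\,p=\int P(e^{-tr})^2\,d\mu(t).\tag{12}$$

**Lemma 7 (duality).** *Suppose $E_k(\alpha)\le A^2E_{k'}(\alpha)+\epsilon^2$ for all weights on $\mathbb R^d$ with $\|\alpha\|_1\le1$. Then for every $f$ with $\|f\|_k\le1$ there is a $g$ with $\|g\|_{k'}\le A$ and $\sup|f-g|\le\epsilon$.*

**Proof.** Fix a finite set $X$. The vectors $g|_X+e$ with $\|g\|_{k'}\le A$ and $\|e\|_\infty\le\epsilon$ form a compact convex set. Its support function is

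$$A\,E_{k'}(\alpha)^{1/2}+\epsilon\|\alpha\|_1\ge E_k(\alpha)^{1/2}\ge\sum_i\alpha_if(x_i),$$

so it contains $f|_X$. The functions $g$ that work on $X$ thus form a nonempty weakly compact set, which shrinks as $X$ grows. These sets have a common element. ∎

**Lemma 8 (one Hankel matrix controls one octave).** *For every $C_0\ge0$ there is a $c>0$ with the following property. If $\varphi(0)=1$, $m\ge4$ and $\lambda_{\min}(H_m(r))\ge e^{-C_0m}$, then*

$$h_\alpha(t_0)\le e^{(C_0+1)m}\int h_\alpha\,d\mu+e^{-cm}$$

*for all $t_0\in[1/r,2/r]$ and $\|\alpha\|_1\le1$.*

**Proof.** By scaling we may take $r=1$. Put $a=e^{-4(C_0+1)}$ and $I=\{t:a\le e^{-t}\le1-a\}$. Write $h=h_\alpha$ and suppose $h(t_0)>e^{-L}$ for some $L>0$.

We begin with a classical minimum modulus argument. The map $w(z)=(z-t_0)/(z+t_0)$ sends the right half plane to the unit disc. It sends $I$ into $[-\vartheta,\vartheta]$, where $\vartheta<1$ depends only on $a$. Let $\vartheta'=(1+\vartheta)/2$, and let $w_1,\dots,w_N$ be the zeros of $h$ in $|w|<\vartheta'$, with multiplicity. Write

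$$h=u\prod_{j=1}^N\frac{w-w_j}{1-\bar w_jw}.$$

Then $|u|\le1$, and at $w=0$ we have $|u|\ge e^{-L}(\vartheta')^{-N}$. Thus $N\le L/\log(1/\vartheta')$. The function $-\log|u|$ is nonnegative and harmonic in $|w|<\vartheta'$. By Harnack's inequality it is at most $L(\vartheta'+\vartheta)/(\vartheta'-\vartheta)$ on $w(I)$.

Let $w(t_j)$, with $t_j\in I$, be the point of the interval $w(I)$ nearest to $w_j$, and put $\xi_j=e^{-t_j}$. For $t\in I$ the $j$th factor has modulus at least

$$|w(t)-w(t_j)|/2\ge c_a|e^{-t}-\xi_j|,$$

with $c_a>0$ depending only on $a$. Consequently, for some $B$ depending only on $a$,

$$N\le BL,\qquad h(t)\ge e^{-BL}\prod_{j=1}^N|e^{-t}-\xi_j|\quad(t\in I).$$

Take $c=1/(2B)$ and $L=cm$. If $h(t_0)\le e^{-L}$ there is nothing to prove. Otherwise consider

$$P(x)=\big(x(1-x)\big)^{\lfloor m/4\rfloor}\prod_{j=1}^N(x-\xi_j).\tag{13}$$

It has degree at most $m$ and leading coefficient $\pm1$. Off $I$ we have $P(e^{-t})^2\le a^{m/4}$. On $I$ we have $P(e^{-t})^2\le e^{m/2}h(t)$, since each factor of $P$ has modulus at most $1$. By (12),

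$$e^{-C_0m}\le e^{-(C_0+1)m}+e^{m/2}\int h\,d\mu.$$

Hence $e^{(C_0+1)m}\int h\,d\mu\ge1\ge h(t_0)$. ∎

**Proof of Theorem 6.** We may assume $\varphi(0)=1$. Clearly (i) implies (ii).

*(iii) implies (i).* Let $c$ be given by Lemma 8 for $C_0=C$. Choose $m=O(\log R)$ with $m\ge4$, $2^m\ge R$ and $e^{-cm}\le R^{-2}$. Take $r$ from (iii) and put $\sigma^{-2}=2^mr$.

The shape $\varphi(\cdot/\sigma^2)$ satisfies the hypothesis of Lemma 8 at each of $1,1/2,\dots,2^{-m}$. Writing $E_\sigma$ for its quadratic form, we get

$$h_\alpha(t)\le e^{(C+1)m}E_\sigma(\alpha)+R^{-2}\qquad(1\le t\le R,\ \|\alpha\|_1\le1).$$

Integrate against the Schoenberg measure of $k$ and apply Lemma 7.

*(ii) implies (iii).* We may take $C$ to be a positive integer. Fix $m$ and put

$$J=2C+1,\qquad R=e^{10mJ},\qquad d=J(m+2)n,$$

where $n$ is the least positive integer with

$$R^2(Rd)^{2C}(2/n)^J\le\tfrac12.\tag{14}$$

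The left side equals $2^JR^{2C+2}(J(m+2))^{2C}/n$. So $n$ exists, and $Rd\le e^{C'm}$ with $C'$ depending only on $C$.

We now build one learning problem that tests all the Hankel matrices at once. Let $e_{ij}$, for $0\le i\le m+1$ and $1\le j\le n$, be an orthonormal basis of $\mathbb R^{(m+2)n}$. For $\rho\in\{1,1/2,\dots,2^{-m}\}$, let $Y_\rho$ be the family of points $\sqrt{i\rho}\,e_{ij}$, and let $Y_\rho^J\subset\mathbb R^d$ be its Cartesian power.

Let $\Xi$ consist of $m+1$ equally spaced points from $1/6$ to $1/3$. For each pair $(\rho,\xi)$ with $\xi\in\Xi$, put $\tau_{\rho\xi}=\rho^{-1}\log(1/\xi)$, which lies in $[1,R]$. Let $k\in\mathcal K_R$ be the average of the Gaussians with these $(m+1)^2$ parameters. Define

$$f(x)=\frac1{(m+1)^2}\sum_{\rho,\xi}e^{-\tau_{\rho\xi}\|x-z_{\rho\xi}\|^2},\qquad X=\bigcup_{\rho,\xi}\big(z_{\rho\xi}+Y^J_\rho\big).$$

The centers $z_{\rho\xi}$ are taken so far apart that, on each piece of $X$, the terms of $f$ belonging to the other pieces sum to at most $1/R$. By (2), $\|f\|_k\le1$. Let $\sigma$, $b$ and $g$ be given by (ii).

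Fix $\rho$ and a polynomial $P$ of degree at most $m$ with $\|p\|_1=1/2$. Put $P_1(x)=(1-x)P(x)=\sum_iq_ix^i$. Then $\|q\|_1\le1$ and $\sum_i q_i=0$. By (A1) there is a $\xi\in\Xi$ with

$$|P_1(\xi)|\ge e^{-4m}/3\ge e^{-6m}.$$

Give the point $\sqrt{i\rho}\,e_{ij}$ the weight $\alpha_{ij}=q_i/n$. By orthogonality,

$$h_\alpha(t)=P_1(e^{-t\rho})^2+\frac1n\sum_iq_i^2\big(1-e^{-2it\rho}\big)\le P(e^{-t\rho})^2+\frac1n.$$

Let $\beta$ be the product weights $\alpha^{\otimes J}$, placed on $z_{\rho\xi}+Y_\rho^J$. Then $h_\beta=h_\alpha^J$. Since $0\le h_\alpha\le1$, distinguishing the cases $P^2\le1/n$ and $P^2>1/n$ gives $h_\beta(t)\le(2/n)^J+2P(e^{-t\rho})^2$. By (12),

$$E_\sigma(\beta)\le(2/n)^J+2\,p^\top H_m(\rho/\sigma^2)\,p.\tag{15}$$

The weights $\beta$ sum to zero and satisfy $\|\beta\|_1\le1$. Their pairing with the Gaussian centered at $z_{\rho\xi}$ is $P_1(\xi)^J$. Hence

$$(Rd)^CE_\sigma(\beta)^{1/2}\ge\Big|\sum_x\beta_xg(x)\Big|\ge\frac{e^{-6mJ}}{(m+1)^2}-\frac2R\ge\frac1R.$$

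Together with (14) and (15), this yields

$$p^\top H_m(\rho/\sigma^2)\,p\ge\tfrac14R^{-2}(Rd)^{-2C}\ge e^{-C''m},$$

with $C''$ depending only on $C$. As $\|p\|_2\le1$, and $P$ and $\rho$ were arbitrary, (iii) holds with $r=2^{-m}\sigma^{-2}$. ∎

That orthogonal configurations turn radial kernels into Hankel forms is familiar from proofs of Schoenberg's theorem (Berg et al., 1984). The exponential decay of $\lambda_{\min}$ for moment matrices of regular weights on an interval goes back to Szegő and to Widom and Wilf (1966). We need only the following elementary case.

**Example 9 (complete shapes).** Suppose $d\mu\ge c\,t^\gamma dt$ on some interval $(0,t_0]$ or $[t_0,\infty)$, with $c>0$ and $\gamma\in\mathbb R$. Choose $r$ so that each $\rho=2^jr$, $0\le j\le m$, has $[1/\rho,2/\rho]$ inside that interval and $|\log\rho|=O(m)$. By (12), (A2) and (A1),

$$p^\top H_m(\rho)\,p\ge c'\rho^{-1-\gamma}\int_{1/6}^{1/3}P(x)^2dx\ge e^{-O(m)}\|p\|_2^2.$$

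So $\varphi$ is complete. This covers:

- the Laplace kernel $e^{-\|x-y\|}$, with density $(4\pi)^{-1/2}t^{-3/2}e^{-1/(4t)}$;
- all Matérn kernels, with densities proportional to $t^{-1-a}e^{-1/(4t)}$, $a>0$;
- the inverse multiquadrics $(1+r)^{-a}$, with densities proportional to $t^{a-1}e^{-t}$;
- all the enlarged kernels of Example 3.

In particular, *every nonconstant radial kernel can be made complete at the price of a factor $1+\eta$ in capacity, for any $\eta>0$.*

**Example 10 (incomplete shapes).** For a Gaussian, or a finite sum of Gaussians, $H_m(r)$ is singular for large $m$ by (12). These shapes are incomplete.

Infinitely many widths need not help. Let $\mu=\sum_{j\ge0}2^{-j/2}\delta_{2^j}$. For fixed $a\in(0,1/2)$, the number of values $\exp(-2^jr)$ in $[a,1-a]$ is bounded independently of $r$. Taking these values as the $\xi_j$ in (13) gives $\lambda_{\min}(H_m(r))\le\varphi(0)a^{m/4}$ for all $r$ and all large $m$. Since $a$ is arbitrary, (iii) fails.

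Yet in each dimension the Fourier transform of this kernel is comparable to $(1+\|\omega\|^2)^{-(d+1)/2}$, so its regularization operator is equivalent to that of the Laplace kernel. Both measures have tails of order $\min(1,s^{-1/2})$. By Corollary 4 the two capacities even agree up to a logarithm, uniformly in the dimension. Thus neither the function space nor the order of the capacity detects completeness.

**Example 11 (logarithmic cost).** If the shape may depend on $R$, the cost becomes very small. Let $k_R$ have the Schoenberg measure $dt/(t\log3R)$ on $[1/2,3R/2]$. Let $t\in[1,R]$ and $\|\alpha\|_1\le1$.

By Cauchy's estimates, the Taylor polynomial of degree $n$ of $h_\alpha$ at $t$ has error at most $2^{-n}$ on $[t/2,3t/2]$. By (A2),

$$h_\alpha(t)\le(n+1)^2\Big(\tfrac32\log(3R)\,E_{k_R}(\alpha)+2^{-n}\Big).$$

Take $n$ to be a large multiple of $\log R$ and apply Lemma 7. The single kernel $k_R$ then emulates all of $\mathcal K_R$, in all dimensions, to accuracy $1/R$ with norm $O(\log^{3/2}R)$.

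## 5. Gaussian and dot-product kernels

Theorem 6 concerns norms. One might hope that the Gaussian escapes it through a very small $\lambda$ and very large coefficients. We now show that it does not.

Let $x=\sqrt s\,\theta$, where $\theta$ is uniform on the unit sphere of $\mathbb R^d$. Independently of $\theta$, let $s$ be uniform on $[0,1]$ or on $[0,d^{-4}]$, each with probability $1/2$. The target, observed without noise, is

$$f^*(x)=F(\|x\|^2),\qquad F(s)=\psi(s)+\psi(d^4s),\qquad\psi(s)=\int_1^2e^{-ts}dt.$$

It is the sum of a wide bump and a narrow one. Given training points $x_1,\dots,x_\ell$, consider all functions

$$g(x)=b+e^{-t\|x\|^2}\sum_{i=1}^\ell a_i\,T_i(\langle x,x_i\rangle).\tag{16}$$

Here $t\ge0$, the numbers $b$ and $a_i$ are arbitrary, and each $T_i$ is a power series with nonnegative coefficients that converges on $[-1,1]$. The choice $T_i(u)=e^{2tu}$ gives the Gaussian expansions of every width. The choice $t=0$ gives the polynomial kernels of every degree, and all dot-product kernels in Corollary 8 of Smola et al. (1998).

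**Theorem 12 (an exponential gap).** *There are absolute constants $c,C,d_0>0$ such that the following hold for $d\ge d_0$ and $\ell$ independent examples.*

*(a) The network with kernel $e^{-\|x-y\|}$ and $\lambda=1$ has expected squared test error at most $Cd^2/\ell$. For $0<\eta\le1$, the network with shape (11), $\sigma^{-2}=2d^4$ and $\lambda=1+\eta$ has expected squared test error at most $Cd^4/(\eta\ell)$.*

*(b) If $\ell\le(3/2)^d$, then with probability at least $1-36(3/4)^d$ every function (16) satisfies $\mathbb E_x(g(x)-f^*(x))^2\ge c$.*

**Proof.** (a) Take $\ell+1$ examples. We have $y=K^{1/2}z$ with $\|z\|\le\|f^*\|_k$, so $\|Qy\|^2\le\|f^*\|_k^2/(4\lambda)$. In both cases $\lambda=\varphi(0)$. By (4) and exchangeability, the expected test error is at most $\varphi(0)\|f^*\|^2_k/(\ell+1)$.

For $D\in\{1,d^4\}$, let $\nu_D$ be the uniform probability measure on $[D,2D]$. The function $\psi(D\|x\|^2)$ is the kernel of $\nu_D$ centered at the origin, and so has norm $1$ for that kernel. The Schoenberg measure of the Laplace kernel dominates a constant multiple of $D^{-1/2}\nu_D$. That of the second kernel dominates $\eta D(2d^4)^{-1}\nu_D$. By (2), $\|f^*\|_k^2$ is $O(d^2)$ in the first case and $O(d^4/\eta)$ in the second.

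(b) Let $Z$ be the Gegenbauer polynomial of degree $2d$ for the sphere in $\mathbb R^d$, with $Z(1)=1$. Let $N$ be the dimension of the spherical harmonics of that degree. Then

$$N\ge\binom{3d-2}{d-2}\ge3^{d-2}.$$

Let $u$ denote one coordinate of $\theta$. We use three standard facts (Müller, 1966).

- By the Funk–Hecke formula, the component of degree $2d$ of $\Phi(\langle\theta,\theta_i\rangle)$ is $N\,\mathbb E[\Phi(u)Z(u)]\,Z(\langle\theta,\theta_i\rangle)$.
- By the addition theorem, $\mathbb E_\theta[Z(\langle\theta,\theta_i\rangle)Z(\langle\theta,\theta_j\rangle)]=Z(\langle\theta_i,\theta_j\rangle)/N$.
- Odd powers of $u$ are orthogonal to $1$ and to $Z$. For even powers, Rodrigues' formula gives

$$\frac{\mathbb E[u^{2j}Z(u)]}{\mathbb E[u^{2j}]}=\prod_{i=0}^{d-1}\frac{j-i}{j+d/2+i}.\tag{17}$$

The ratio (17) is nonnegative for all $j\ge0$. For $j\ge15d$ it is at least $(28/33)^d$.

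Let $\theta_i$ be the direction of $x_i$, and put $\Gamma_{ij}=Z(\langle\theta_i,\theta_j\rangle)$. The expected squared Frobenius norm of $\Gamma-1$ is at most $\ell^2/N$. By Markov's inequality, $\Gamma\succeq1/2$ except with probability at most $4\ell^2/N\le36(3/4)^d$. This event does not depend on $g$, and we assume it from now on.

Write $T_i(\|x_i\|z)=\sum_p\beta_{ip}z^p$ with $\beta_{ip}\ge0$, and put

$$v_i(s)=a_ie^{-ts}\sum_j\beta_{i,2j}\,s^j\,\mathbb E[u^{2j}Z(u)].$$

Let $\bar g(s)$ and $V(s)$ be the mean and the variance of $g(\sqrt s\,\theta)$ over $\theta$. The variance is at least the squared norm of the component of degree $2d$, so

$$V(s)\ge N\,v(s)^\top\Gamma\,v(s)\ge\frac N2\sum_iv_i(s)^2.$$

The mean is

$$\bar g(s)=b+e^{-ts}\sum_ia_i\sum_j\beta_{i,2j}\,s^j\,\mathbb E[u^{2j}].$$

Splitting the inner sum at $j=15d$ gives $\bar g(s)=b+e^{-ts}P(s)+\delta(s)$, where $P$ is a polynomial of degree less than $15d$. By (17), $|\delta(s)|\le(33/28)^d\sum_i|v_i(s)|$. By the Cauchy–Schwarz inequality, for $d\ge9$,

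$$\delta(s)^2\le\Big(\frac{33}{28}\Big)^{2d}\frac{2\ell}{N}\,V(s)\le18\,(0.7)^d\,V(s)\le V(s).$$

Therefore

$$\mathbb E_\theta(g-f^*)^2=V(s)+(\bar g(s)-F(s))^2\ge\tfrac12\big(b+e^{-ts}P(s)-F(s)\big)^2.$$

By Lemma 13 in Appendix B, the expectation of the right side over $s$ is bounded below by a positive absolute constant. ∎

Radial targets and spherical harmonics are the tools of the depth separations of Eldan and Shamir (2016) and Daniely (2017). The closeness of $\Gamma$ to the identity is used by Ghorbani et al. (2021). The known lower bounds for rotation invariant kernels apply to the Laplace and Gaussian kernels alike. Here the target is itself rotation invariant, and the obstruction is that expansions of the form (16) cannot serve two scales.

## 6. Discussion

For radial kernels we have determined when the width can replace the shape. It can, up to polynomial factors and uniformly in the dimension, exactly when the Hankel condition of Theorem 6 holds. The Laplace, Matérn and inverse multiquadric kernels satisfy it. The Gaussian does not, and Theorem 12 shows that using it can cost exponentially many examples.

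There is little reason to accept this risk. At the same width, the kernel (11) is within a factor $1+\eta$ of the Gaussian in effective dimension, in the usual risk bound and in the evidence criterion $\mathcal L$, on every data set. It is also complete, and it learns the problem of Section 5 from polynomially many examples.

The results have limits. Theorem 2 compares actual errors on average over the prior; for an individual target it compares only the criteria $\mathcal B$ and $\mathcal L$. Completeness concerns targets of polynomially bounded norm and does not say that complete kernels have equal learning rates. Theorem 12 concerns squared error and expansions on the training points, which is the form that SV machines and regularization networks produce. Kernels that are positive definite only in a fixed dimension, such as compactly supported radial kernels, are not covered.

## Appendix A. Three inequalities for polynomials

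Let $P(x)=\sum_{i\le m}p_ix^i$ with $m\ge1$, and let $\Xi$ be the grid of Section 4, which has spacing $1/(6m)$. The $j$th Lagrange polynomial of $\Xi$ has coefficients of total modulus at most $(4/3)^m(6m)^m/(j!\,(m-j)!)$. The sum of these bounds over $j$ is $(16m)^m/m!\le(16e)^m$. Hence

$$\|p\|_1\le e^{4m}\max_\Xi|P|.\tag{A1}$$

Expanding $P$ in the Legendre polynomials of an interval $I$ and applying the Cauchy–Schwarz inequality gives the first of the bounds

$$\max_IP^2\le\frac{(m+1)^2}{|I|}\int_IP^2,\qquad\max_I|P|\le\frac{(m+1)^2}{|I|}\int_I|P|.\tag{A2}$$

The second follows from the first.

The $j$th Legendre polynomial of $[-1,1]$ has modulus at most $10^j$ on $[-1,5]$. The same expansion therefore gives

$$\max_{[0,3/4]}|P|\le2(m+1)10^m\|P\|_{L^2[0,1/4]}\le e^{4m}\|P\|_{L^2[0,1/4]}.\tag{A3}$$

## Appendix B. Weighted polynomials have one scale

**Lemma 13.** *Let $s$ and $F$ be as in Section 5, and put $n=15d$. There is an absolute constant $c>0$ such that, for all large $d$, every function $U(s)=b+e^{-ts}P(s)$ with $t\ge0$ and $\deg P\le n$ satisfies $\mathbb E(U(s)-F(s))^2\ge c$.*

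**Proof.** Norms are taken on $[0,1]$ unless stated otherwise. We may assume $\|U-F\|_2\le1$, so that $\|U\|_2\le3$.

*Case $t\ge20n$.* The difference $W(s)=U(s)-U(s+1/4)$ has the form $e^{-ts}P_1(s)$ with $\deg P_1\le n$. Also $\|P_1\|_{L^2[0,1/4]}\le6e^{t/4}$. By (A3), on $[1/2,3/4]$,

$$|W(s)|\le6e^{4n-t/4}\le6e^{-n}.$$

On the same interval $F(s)-F(s+1/4)\ge e^{-2}/4$, because $\psi$ is decreasing and $-\psi'\ge e^{-2}$ on $[0,1]$. Hence $\|U-F\|_2$ is bounded below by a positive constant.

*Case $t\le20n$.* Let $S$ be the Taylor polynomial of $e^{-ts}$ of degree $200n$. Since $e^t\,t^{200n}/(200n)!\le1/2$, on $[0,1]$ we have

$$\tfrac12\le e^{ts}S(s)\le\tfrac32,\qquad|S'(s)|\le\tfrac32\,t\,e^{-ts}.$$

Let $W=e^{-ts}P_1$ be any function with $\deg P_1\le n$. Markov's inequality for the polynomial $P_1S$ gives $\|(P_1S)'\|_\infty\le3(201n)^2\|W\|_\infty$. Moreover,

$$|W'|\le2|P_1'S|+t|W|\le2|(P_1S)'|+4t|W|.$$

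So $\|W'\|_\infty\le\Lambda\|W\|_\infty$, where $1\le\Lambda=O(n^2)$.

Apply this to $W=U'$. On some interval of length $1/(2\Lambda)$ we then have $|U'|\ge\|U'\|_\infty/2$. Integrating $U^2$ over this interval gives

$$9\ge\|U\|_2^2\ge\frac{\|U'\|_\infty^2}{48\,(2\Lambda)^3}.$$

Thus $\|U'\|_\infty=O(d^3)$, and $U-\psi$ varies by $O(1/d)$ on $[0,d^{-4}]$. But for $s$ uniform on that interval, $\psi(d^4s)$ has a positive variance that does not depend on $d$. This proves the claim. ∎
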